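# The Mixing Time of Structured Random Orthogonal Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many $SD$ blocks are needed to imitate a uniformly random rotation. Here $S$ is any normalized $n\times n$ Hadamard matrix and $D$ is a diagonal matrix of random signs. On any given $r$-dimensional subspace, a product of $r\log^{O(1)}(n/\varepsilon)$ blocks can be coupled to within $\varepsilon$ of a Haar orthogonal matrix, and $\Omega(r\log(1/\varepsilon))$ blocks are necessary. In particular, the Hadamard–Rademacher process on $O(n)$ mixes in $\widetilde\Theta(n)$ steps. The proof combines iterated commutators with the Cauchy–Schwarz inequality to obtain exponentially small Fourier coefficients. We deduce guarantees for binary embeddings of whole datasets and for the angular kernel.

## 1 Introduction

Random rotations are used in dimensionality reduction, hashing and kernel approximation. Dense rotations are expensive, so they are often replaced by a product
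$$M_k=SD_k\cdots SD_1$$
of Hadamard matrices and random sign matrices.

Choromanski, Rowland and Weller (2017) proved accuracy guarantees for these *$SD$-product matrices*. They attributed their quality to rapid mixing of the Markov chain $(M_k)$, which they named the Hadamard–Rademacher process. They analyzed this chain for $n=2$, where it has 16 states and mixes in three steps.

We analyze the chain in high dimensions, where the natural target is Haar measure on $O(n)$. Our contributions are as follows.

- In §3: the number of blocks needed to imitate a Haar matrix on data of rank $r$ is $r$, up to logarithmic factors. This holds for every $1\le r\le n$ and every Hadamard matrix $S$.
- In §4: with that many blocks, the binary codes of a whole dataset are close in total variation to those produced by Gaussian orthogonal matrices. We also address a question of Choromanski et al. on the angular kernel.
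- In §5: an explanation of why a spectral gap is insufficient for these results, and what replaces it.

Complete proofs are in the Appendix.

### 1.1 Background and related work

Randomized Hadamard blocks were used for dimensionality reduction by Ailon and Chazelle (2006). Products of three blocks were used by Andoni et al. (2015) and Yu et al. (2016). Recent distributional results concern very short products. Ben-Basat et al. (2026) obtain guarantees for quantization. Zilca and Mendelson (2026) show that two blocks nearly reproduce the law of one coordinate of a rotated vector, but not the law of the whole vector.

Mixing on all of $O(n)$ or $SO(n)$ is much better understood for walks with continuous angles. See Oliveira (2009), Pillai and Smith (2026) and Liu (2026) for Kac's walk, and Sepehri (2026) for a systematic-scan sampler. These walks can be analyzed by perturbing their angles, which is not possible with signs.

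For finitely supported walks on a fixed compact group, Bourgain and Gamburd (2012) and Benoist and de Saxcé (2016) prove spectral gaps under algebraicity assumptions. Varjú (2013) proves a polylogarithmic gap without them. Their constants depend on the group. Baer and Haah (2026) obtain dimension-free gaps for several walks arising in quantum computing. To our knowledge, the literature contains no dimension-explicit upper bound on the mixing time of the Hadamard–Rademacher process.

Our use of iterated commutators comes from the Solovay–Kitaev method (see Dawson and Nielsen, 2006), which also underlies Varjú's work. Our uncertainty principle is in the spirit of monogamy-of-entanglement games (Tomamichel et al., 2013).

## 2 $SD$-product matrices and their Fourier coefficients

Throughout, $S\in O(n)$ has all entries $\pm n^{-1/2}$. The matrices $D,D_1,D_2,\dots$ are independent and diagonal with iid uniform signs, and $Q$ is Haar distributed on $O(n)$.

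We assume that $n$ exceeds a sufficiently large absolute constant. It is necessarily even. The letters $C,c$ denote positive absolute constants, and $L=\log n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\overline{\rm tr}$ for the normalized trace. For an $n\times n$ matrix, $|E|=\|E\|_F/\sqrt n$.

**Representations.** We use the following standard facts (Goodman and Wallach, 2009).

- Every irreducible representation of $O(n)$ is $V_\lambda$ or $V_\lambda\otimes\det$, for a partition $\lambda$ with at most $n/2$ parts. We call $t=\sum_i\lambda_i$ its *degree*.
- The space $V_\lambda$ consists of traceless tensors in $(\mathbb C^n)^{\otimes t}$. Hence the squared dimensions of the representations of degree $t$ sum to at most $2n^{2t}$.
- Polynomials of degree at most $t$ in the matrix entries involve only representations of degree at most $t$.

For an irreducible $\pi$ and a real skew matrix $Z$, put $Y(Z)=-\mathrm i\,d\pi(Z)$ and $Y_{ij}=Y(e_ie_j^\top-e_je_i^\top)$. These operators are Hermitian. The Casimir operator $\sum_{i<j}Y_{ij}^2$ is the scalar
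$$\zeta=\sum_i\lambda_i(\lambda_i+n-2i),\qquad nt/2\le\zeta\le(n+t)^2. \tag{1}$$
The lower bound follows from $\lambda_i^2\ge\lambda_i$ and Chebyshev's sum inequality.

Finally, $P=\mathbb E\,\pi(D)$ is the orthogonal projection onto the vectors fixed by all sign matrices.

**Good matrices.** We shall freeze every second sign matrix. The relevant property of the frozen factors is the following, where $\circ$ is the entrywise product.

**Definition 2.1.** Let $K=\lfloor n/L^8\rfloor$. A matrix $W\in O(n)$ is *good* if

- (G1) every submatrix with at most $K$ rows and $K$ columns has norm at most $1/L$;
- (G2) $\|W\circ W-\frac1n\mathbf 1\mathbf 1^\top\|\le 1/L$.

## 3 The mixing time of $SD$-products

**Theorem 3.1.** Let $1\le r\le n$, let $U\in\mathbb R^{n\times r}$ have orthonormal columns, and let $\exp(-n^c)\le\varepsilon\le1/2$.

1. If $k\ge r\log^C(n/\varepsilon)$, then $M_k$ and $Q$ can be coupled so that
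$$\mathbb P\big[\|(M_k-Q)U\|_F>\varepsilon\big]\le\varepsilon .$$
2. If some coupling satisfies $\mathbb P[\|(M_k-Q)U\|\le\varepsilon]\ge1/2$, then $k\ge\frac r3\log_2(1/\varepsilon)$.

Let $k_{\rm mix}(\varepsilon)$ be the least $k$ for which some coupling has $\mathbb P[\|M_k-Q\|>\varepsilon]\le\varepsilon$. Taking $U=I$ gives the following.

**Corollary 3.2 (Mixing time).** In the same range of $\varepsilon$,
$$\tfrac n3\log_2(1/\varepsilon)\le k_{\rm mix}(\varepsilon)\le n\log^C(n/\varepsilon).$$

The upper bound rests on two statements.

**Lemma 3.3.** The matrix $SDS$ is good with probability at least $1/2$.

**Theorem 3.4 (Key result).** Let $W$ be good, and let $\pi$ be irreducible of degree $t\ge1$. If $\Lambda=\log(n+t)\le n^c$, then
$$\|P\pi(W)P\|\le\exp\left(-\frac{\min(t,n)}{\Lambda^C}\right).$$

*Proof (Sketch).* For $t\le n/L^{18}$, we show that the indices of a traceless tensor cannot mostly occur in pairs both in the standard basis and in the basis given by $W$. This yields exponential decay in $t$. Consequently a word of polylogarithmic length is dominated by Haar measure on nonnegative polynomials of degree $n/L^{18}$.

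For larger $t$, suppose the norm is not small. Repeated use of Cauchy–Schwarz transfers this property to a random iterated commutator very close to the identity. We choose its size so that its image under $\pi$ is approximated by a Taylor polynomial of degree below $n/L^{18}$. The low-degree result then lets us average over Haar conjugates. This leaves a normalized character, which is exponentially small. ∎

## 4 Kernel methods with mixed $SD$-products

Let $G_{\rm ort}$ be a Haar matrix whose rows are rescaled by independent $\chi_n$ variables.

**Corollary 4.1.** Let $\mathcal X$ consist of $N$ nonzero vectors spanning a space of dimension $r$. Suppose that $0<\delta<1$, $\log(N/\delta)\le n^c$ and $k\ge r\log^C(nN/\delta)$. Then the laws of
$$(\operatorname{sign}(M_kx))_{x\in\mathcal X}\qquad\text{and}\qquad(\operatorname{sign}(G_{\rm ort}x))_{x\in\mathcal X}$$
are within total variation distance $\delta$.

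This covers every statistic of the binary embedding, including the estimated Gram matrix and any predictor trained on it.

For vectors at angle $\theta$, the angular kernel is $1-2\theta/\pi$. It is estimated from $m$ rows of a matrix $M$ by
$$\frac1m\sum_{i\le m}\operatorname{sign}((Mx)_i)\operatorname{sign}((My)_i).$$
Choromanski et al. (2017) proved that $G_{\rm ort}$ gives smaller mean squared error (MSE) than an iid Gaussian matrix. They left open whether $SD$-products always do so.

**Corollary 4.2.** Let $2\le m\le n$.

1. If $k\ge\log^Cn$, then $M_k$ gives strictly smaller MSE than an iid Gaussian matrix for all $x,y$ with $\sin\theta\ge n^{-10}$.
2. For every $k$, there are $x,y$ for which $M_k$ gives strictly larger MSE.

## 5 Understanding the speed of mixing

**Counting perspective.** A block contains $n$ random bits. Specifying $r$ orthonormal vectors to accuracy $\varepsilon$ takes on the order of $nr\log(1/\varepsilon)$ bits. Theorem 3.1 says that the chain uses its bits with at most a polylogarithmic loss, until all of $O(n)$ is filled.

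**Spectral perspective.** The fourth-moment recursion of Choromanski et al. shows that the chain has the eigenvalue $-2/n$. Thus a bound valid uniformly over all representations can gain at most a factor of order $n$ per step. An $\varepsilon$-net of $O(n)$ has $e^{\Omega(n^2)}$ points, so the usual argument from such a bound needs $\Omega(n^2/\log n)$ steps.

Theorem 3.4 shows that the slow modes have low degree. In the representations that account for the volume of $O(n)$, two blocks gain a factor $e^{n/\mathrm{polylog}}$.

Commutator arguments normally use the triangle inequality: a vector almost fixed by two matrices is almost fixed by their commutator. This says nothing about exponentially small correlations. Lemma 7.4 is a substitute that applies to correlations of any size.

## 6 Conclusion

Up to logarithmic factors, each $SD$ block randomizes one further dimension of the data, for any Hadamard matrix $S$. Our exponent $C$ is large and has not been optimized, so the results give no new guarantee for the practical choice $k=3$. Whether $O(r\log(1/\varepsilon))$ blocks suffice in operator norm for all $r\le n$ remains open.

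---

# APPENDIX

Besides Dudley's entropy bound, we use the following known inequalities. The first four are classical; see Vershynin (2018) for background.

**(T1)** For symmetric $n\times n$ matrices $A_i$ and independent signs, $\mathbb E\|\sum\pm A_i\|\le(2\log(2n)\|\sum A_i^2\|)^{1/2}$.

**(T2)** If a subset of $\{\pm1\}^n$ has probability at least $1/2$, then the points at Hamming distance more than $s$ from it have probability at most $2e^{-s^2/n}$.

**(T3)** A function on $SO(n)$ that is 1-Lipschitz for $\|\cdot\|_F$ deviates from its Haar mean by more than $s$ with probability at most $2e^{-cns^2}$.

**(T4)** For Haar $Q$ on $O(n)$ or $SO(n)$, $\mathbb E\|EQF\|\le C(|E|\,\|F\|+\|E\|\,|F|)$. This follows from Chevet's inequality and Jensen's inequality. Indeed, the conditional mean of a Gaussian matrix given its polar factor $Q$ is $c_nQ$, with $c_n\ge c\sqrt n$.

**(T5)** (Huang and Tropp, 2021, applied to $SO(n)$, whose Ricci curvature is of order $n$.) Let $f$ be a smooth Hermitian matrix-valued function on $SO(n)$. Suppose $\|\sum_i(\partial_if)^2\|\le v$ everywhere, with derivatives taken along an orthonormal tangent frame. Then $\mathbb E\,\overline{\rm tr}(f-\mathbb Ef)^{2p}\le(Cpv/n)^p$ for all integers $p\ge1$.

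## 7 Proofs of results in §3

### 7.1 Proof of Lemma 3.3

Write $D=\operatorname{diag}(d_i)$ and $W=SDS$.

For (G1) we follow the chaining method of Rudelson and Vershynin (2008). We must bound $\sum_id_ia_ib_i$, where $a=S^\top u$, $b=Sv$, and $u,v$ are $K$-sparse of norm at most one. The increments of this process are subgaussian with respect to
$$\|a\circ b-a'\circ b'\|_2\le\|a-a'\|_\infty+\|b-b'\|_\infty .$$

Both $a$ and $b$ lie in $\sqrt{K/n}$ times the absolutely convex hull of $n$ sign vectors. Any point of such a hull is within $s$ in $\ell_\infty$ of an average of $CL/s^2$ vertices, by random sampling and Hoeffding's inequality. Together with the volume bound, this bounds its log covering number by $C\min(L^2/s^2,\,n\log(3/s))$.

Splitting Dudley's integral at $s=1/n$, the expected supremum is at most $CL^2\sqrt{K/n}\le C/L^2$. So (G1) fails with probability at most $C/L$.

For (G2), let $B=W\circ W-\frac1n\mathbf 1\mathbf 1^\top$. Then
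$$(BB^\top)_{ii'}+\frac1n=\sum_{a,b,e,f}d_ad_bd_ed_f\,S_{ia}S_{ib}S_{i'e}S_{i'f}\,\tau_{abef},\qquad \tau_{abef}=\sum_jS_{aj}S_{bj}S_{ej}S_{fj}.$$
If two indices of $\tau$ coincide, it equals $1/n$ when the other two coincide, and zero otherwise. So the right side is the constant $(1+2\delta_{ii'}-2/n)/n$ plus a multilinear polynomial that is homogeneous of degree four.

Since $\sum\tau_{abef}^2=n$, that polynomial has variance at most $24n^{-3}$. Hence $\mathbb E\|B\|^4\le\mathbb E\|BB^\top\|_F^2\le C/n$, and Markov's inequality finishes the proof. ∎

### 7.2 Proof of Theorem 3.4: low degrees

Fix a good $W$. Let $A$ be the standard basis and $B$ the basis of rows of $W$. Each induces a product basis of $(\mathbb C^n)^{\otimes t}$, indexed by sequences $(i_1,\dots,i_t)$.

Let $N_A$ be the operator, diagonal in the first product basis, that counts the indices occurring an odd number of times. Define $N_B$ likewise. On $V_\lambda$, the projection onto $\ker N_A$ is $P$, and the projection onto $\ker N_B$ is $\pi(W)^{-1}P\pi(W)$. We write $\langle X\rangle_\phi=\langle\phi,X\phi\rangle/\|\phi\|^2$.

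**Proposition 7.1.** Let $c_0=1/256$. Every nonzero traceless $\phi\in(\mathbb C^n)^{\otimes t}$ with $t\le K$ satisfies $\langle N_A+N_B\rangle_\phi\ge c_0t$.

*Proof.* Suppose not, and normalize $\phi$. At most $N_A$ positions carry an $A$-index that occurs only once, and similarly for $B$. So there is a position, say position 1, with
$$\langle 1_{m_A=0}+1_{m_B=0}\rangle_\phi<c_0 .$$
Here $m_A$ counts the other positions having the same $A$-index as position 1, and $m_B$ is defined likewise.

For $R\subseteq\{2,\dots,t\}$, let $E_A(R)$ project onto the sequences in which some position of $R$ has the same $A$-index as position 1. Define $E_B(R)$ likewise.

Choose $(R,R')$ at random, independently across positions. Each position lies in $R$ with probability $1/2$, in $R'$ with probability $1/2$, and in both with probability $z\in[0,1/4]$. Put
$$f(z)=\mathbb E\langle E_A(R)\phi,E_B(R')\phi\rangle .$$

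*The value at $0$.* Now $R$ and $R'$ are disjoint. Fix the $A$-indices in $R$ and the $B$-indices in $R'$. The two projections then act on position 1 as coordinate projections of rank at most $t$ in the two bases. By (G1), $|f(0)|\le1/L$.

*The value at $1/4$.* Now $R$ and $R'$ are independent, so
$$f(1/4)=\langle(1-2^{-m_A})\phi,(1-2^{-m_B})\phi\rangle .$$
Replacing each $m$ by $\max(m,1)$ changes this by at most $\sqrt{c_0}$. Both operators then have spectrum in $[1/2,1]$, and hence mean at least $1/2$ and standard deviation at most $1/4$. Therefore
$$\operatorname{Re}f(1/4)\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18 .$$

*The derivative.* Differentiating the probabilities at each position gives
$$f'(z)=\sum_{b=2}^t\mathbb E\langle x_b,y_b\rangle,\qquad x_b=E_A(\{b\})\big(I-E_A(R\setminus\{b\})\big)\phi,$$
with $y_b$ defined from $B$ and $R'$ in the same way. We have $\sum_b\mathbb E\|x_b\|^2=\langle m_A2^{1-m_A}\rangle_\phi\le1$, and similarly for $y_b$.

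Let $\Omega_b$ project positions $1,b$ onto $n^{-1/2}\sum_ie_i\otimes e_i$. By (G2), $\|E_A(\{b\})E_B(\{b\})-\Omega_b\|\le1/L$. Hence
$$|\langle x_b,y_b\rangle|\le\big(\|x_b\|/L+\|\Omega_bx_b\|\big)\|y_b\| .$$

Tracelessness gives $\Omega_b\phi=0$, so $\Omega_bx_b=-\Omega_bE_A(R\setminus\{b\})\phi$. Fix the sequence $\sigma$ of $A$-indices outside positions $1,b$, and let $n_i$ be the multiplicity of $i$ in $\sigma$. By Cauchy–Schwarz, the corresponding coefficient of $\Omega_bx_b$ has squared modulus at most
$$\frac1n\Big(\sum_{i:n_i>0}|\phi(i,i,\sigma)|\Big)^2\le\frac tn\sum_{i:n_i>0}\frac{|\phi(i,i,\sigma)|^2}{n_i}.$$
In each term, $n_i=m_A-1$. Summing over $\sigma$ and $b$ gives
$$\sum_b\|\Omega_bx_b\|^2\le\frac tn\Big\langle\frac{m_A}{m_A-1}1_{m_A\ge2}\Big\rangle_\phi\le\frac{2t}n .$$
Thus $|f'|\le1/L+\sqrt{2K/n}$. For large $n$, this contradicts the two endpoint estimates. ∎

Put $t_0=n/L^{18}$.

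**Proposition 7.2.** If $\pi$ has degree $1\le t\le t_0$, then $\|P\pi(W)P\|\le e^{-t/L^9}$.

*Proof.* A sign-invariant vector of $V_\lambda\otimes\det$ must use all $n$ indices an odd number of times. So $P=0$ there when $t<n$, and we may assume $\pi=V_\lambda$.

Suppose a unit vector $u=Pu$ has $\|P\pi(W)u\|\ge e^{-\tau}$, where $\tau=t/L^9$. Let $J$ contain each index independently with probability $\beta=K/(2n)$. Let $\Pi$ project onto the span of the rows of $W$ indexed by $J$. The tensor
$$\phi=\mathbb E_J(I-2\Pi)^{\otimes t}u=(1-2\beta)^{N_B}u$$
is traceless, and $\|\phi\|\ge e^{-\tau}$. By Jensen's inequality,
$$e^{4\beta\langle N_B\rangle_\phi}\le\langle(1-2\beta)^{-2N_B}\rangle_\phi=\|\phi\|^{-2}.$$
Hence $\langle N_B\rangle_\phi\le\tau/(2\beta)\le2t/L$.

It remains to show that $\langle N_A\rangle_\phi$ is also small. Fix $J$ with $|J|\le K$; this fails with probability at most $e^{-K/6}$.

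By (G1), $\|\Pi e_i\|\le1/L$ for every $i$. So (T1) gives $\mathbb E\|\Pi D\Pi\|\le2/\sqrt L$. Also by (G1), changing $K$ signs changes $\|\Pi D\Pi\|$ by at most $2/L^2$. Set $p=\lceil c_0t/4\rceil$. Markov's inequality and (T2) give
$$\mathbb E\|\Pi D\Pi\|^p\le\xi:=(5/\sqrt L)^p+2e^{-K^2/n}.$$

For a set $R$ of positions, let $\Pi_R$ apply $\Pi$ at each position of $R$. If $|R|=p$, then sign-invariance of $u$ gives
$$\|\Pi_Ru\|^2\le\|\Pi_R\,\mathbb E[D^{\otimes t}]\,\Pi_R\|\le\xi .$$

Let $\mathcal N=\sum_b\Pi_{\{b\}}$. Then $(I-2\Pi)^{\otimes t}=(-1)^{\mathcal N}$ and $\binom{\mathcal N}i=\sum_{|R|=i}\Pi_R$. Taylor's theorem for $(1-x)^{\mathcal N}$ at $x=2$ gives
$$\Big|(-1)^{\mathcal N}-\sum_{i<p}(-2)^i\binom{\mathcal N}i\Big|\le2^p\binom{\mathcal N}p .$$
Each term of the truncated sum changes fewer than $p$ indices. So it maps $u$ into the space where $N_A\le2(p-1)\le c_0t/2$. The remainder maps $u$ to a vector of norm at most $4^t\sqrt\xi$.

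The component of $\phi$ with $N_A>c_0t/2$ therefore has norm at most $4^t\sqrt\xi+e^{-K/6}$. For large $n$ this is at most $e^{-10t}$, because $K^2/n\ge L^2t/2$. As $\|\phi\|\ge e^{-t}$ and $N_A\le t$, we obtain
$$\langle N_A\rangle_\phi\le(c_0/2+e^{-18})t .$$
This contradicts Proposition 7.1. ∎

Let $G$ be a product of $k_0=\lceil3L^{10}\rceil$ independent copies of $D_1W^\top D_2WD_3$. In every representation,
$$\mathbb E\,\pi(G)=T^{k_0},\qquad T=(P\pi(W)P)^*(P\pi(W)P).$$

**Corollary 7.3.** Every polynomial $\Psi$ of degree at most $t_0$ that is nonnegative on $O(n)$ satisfies $\mathbb E\Psi(G)\le2\,\mathbb E\Psi(Q)$.

*Proof.* By Schur orthogonality, $\mathbb E\Psi(G)=\mathbb E[\Psi(Q)h(Q)]$, where
$$h(g)=\sum_{\deg\pi\le t_0}\dim(\pi)\operatorname{tr}(T^{k_0}\pi(g)).$$
The trivial representation contributes 1, and the determinant contributes 0. Proposition 7.2 gives $|h-1|\le\sum_{t\ge1}2n^{2t}n^{-6t}\le1$. ∎

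### 7.3 Proof of Theorem 3.4: high degrees

We need three lemmas. The first passes correlations to commutators, the second controls the size of these commutators, and the third bounds characters near the identity.

For a law $\nu$ on $O(n)$, let $\nu'$ be the law of
$$(\tilde b^{-1}a\tilde b)^{-1}(b^{-1}ab),\qquad a,b,\tilde b\ \text{independent with law }\nu. \tag{2}$$
Write $\widehat\nu=\int\pi\,d\nu$.

**Lemma 7.4.** If $\widehat\nu\succeq0$, then $\widehat{\nu'}\succeq0$, and every unit vector $v$ satisfies
$$\langle v,\widehat{\nu'}v\rangle\ge\langle v,\widehat\nu v\rangle^6 .$$

*Proof.* Put $F(a)=\mathbb E_b\,\pi(b^{-1}ab)$. Then $\widehat{\nu'}=\mathbb E_aF(a)^*F(a)\succeq0$, and
$$\langle v,\widehat{\nu'}v\rangle^{1/2}\ge|\mathbb E_a\langle v,F(a)v\rangle|=\mathbb E_b\langle\pi(b)v,\widehat\nu\,\pi(b)v\rangle\ge\langle v,\widehat\nu^{\,3}v\rangle\ge\langle v,\widehat\nu v\rangle^3 .$$
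The last two steps are Jensen's inequality, first for the convex quadratic form of $\widehat\nu$ and then for its spectral measure. ∎

For $\gamma\le1/2$, let $D^{(\gamma)}$ be a diagonal sign matrix whose entries are independently $-1$ with probability $\gamma$. Let $\nu_0$ be the law of $G^\top D^{(\gamma)}G$, and put $\nu_{i+1}=\nu_i'$.

**Lemma 7.5.** There is an absolute constant $C_1\ge24$ with the following property. Suppose $L\le\Lambda\le n^c$, $\kappa=\Lambda^{C_1}$ and $e^{-\Lambda}\le\eta\le\Lambda^{-6}$. Then there are $\gamma$ and $j$, with $2^j\le\Lambda$, such that $w\sim\nu_j$ satisfies
$$|w-I|^2\ge\eta^2/2,\qquad\|w-I\|\le2\kappa\eta \tag{3}$$
except with probability at most $\exp(-\lfloor n/\kappa^4\rfloor)$.

*Proof.* Choose $j$ and $x\in(\Lambda^{-10},\Lambda^{-5}]$ with $x^{2^j}=2\eta$. Then $2^j\le\Lambda$. Put $\gamma=x^2/16$ and $\eta_i=x^{2^i}/2$, so that
$$\eta_0=2\sqrt\gamma,\qquad\eta_{i+1}=2\eta_i^2,\qquad\eta_j=\eta .$$
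We take $c$ small enough that $\kappa\le n^{1/20}$.

*Step 1: Haar conjugations.* First replace every copy of $G$ by an independent Haar matrix. All the laws are then invariant under conjugation. We claim that, outside an event of probability $e^{-n/\kappa^3}$, every subword $w_i$ of level $i$ satisfies
$$\Big|\log\frac{|w_i-I|}{\eta_i}\Big|\le\frac{2^{i+1}-1}{\Lambda^2},\qquad\|w_i-I\|\le\kappa_i\eta_i,\qquad\kappa_i=\frac{2C_2^{\,i}}{\eta_0}. \tag{4}$$
Here $C_2$ is an absolute constant determined below. We choose $C_1$ so that $\kappa_j\le\kappa$.

At level zero, (4) follows from Chernoff's bound. For the inductive step, suppose $a,b,\tilde b$ satisfy (4). The word (2), minus the identity, has the same singular values as $EF-FE$, where
$$E=b\tilde b^{-1}-I,\qquad F=a-I .$$
We may conjugate $\tilde b$, and then $a$, by independent Haar elements of $SO(n)$. We apply (T3) with $s=1/\kappa$, and use that $\overline{\rm tr}(g-I)=-|g-I|^2/2$ for orthogonal $g$.

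Under conjugation of $\tilde b$, the quantity $\overline{\rm tr}\,(b-I)^\top(\tilde b-I)$ has mean $O(\eta_i^4)$ and Lipschitz constant $O(\kappa\eta_i^2/\sqrt n)$. Hence
$$|E|^2=(|b-I|^2+|\tilde b-I|^2)\big(1+O(\eta_i^2+n^{-1/2})\big),\qquad\|E\|\le2\kappa_i\eta_i .$$

Under conjugation of $a$, both $|EF|^2$ and $|FE|^2$ have mean $|E|^2|F|^2$. For the cross term $\overline{\rm tr}(F^\top E^\top FE)$, split $F$ into its scalar, traceless symmetric and skew parts, and apply Schur's lemma. The map $X\mapsto E^\top XE$ has trace $((\operatorname{tr}E)^2\pm\operatorname{tr}E^2)/2$ on symmetric and skew matrices respectively. So the cross term has mean
$$O\big((\overline{\rm tr}F)^2|E|^2+(\overline{\rm tr}E)^2|F|^2+|E|^2|F|^2/n\big).$$
The Lipschitz constant of $|EF-FE|$ is at most $4\|E\|\|F\|/\sqrt n$. By (T3),
$$|EF-FE|=\sqrt2\,|E||F|\big(1+O(\eta_i^2+\kappa/\sqrt n)\big).$$
These relative errors are $o(\Lambda^{-2})$, which gives the first part of (4) at level $i+1$.

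By (T4) and (T3), both $\|EF\|$ and $\|FE\|$ are at most
$$C\kappa_i\eta_i^2+\|E\|\|F\|/\kappa\le C'\kappa_i\eta_i^2 .$$
This gives the second part and determines $C_2$.

There are at most $3\Lambda^2$ subwords, and each fails with probability at most $Ce^{-cn/\kappa^2}$. The claim follows.

*Step 2: transfer to $G$.* Put $p=\lfloor n/\kappa^4\rfloor$ and
$$\Phi=\big(2|w-I|^2/\eta^2-2\big)^{2p}+(2\kappa\eta)^{-2p}\operatorname{tr}\big((w-I)^\top(w-I)\big)^p .$$
We always have $0\le\Phi\le e^{6\Lambda p}$. If (3) fails, then $\Phi\ge1$. If (4) holds at level $j$, then $\Phi\le(n+1)4^{-p}$. So with Haar conjugations, $\mathbb E\Phi\le(n+2)4^{-p}$.

The word $w$ involves $3^j\le\Lambda^2$ independent copies of $G$, and has degree $2^{j+1}$ in each. Thus $\Phi$ has degree at most $8p\Lambda\le t_0$ in each copy. Applying Corollary 7.3 to one copy at a time gives
$$\mathbb E_{\nu_j}\Phi\le2^{\Lambda^2}(n+2)4^{-p}\le e^{-p}.\qquad∎$$

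**Lemma 7.6.** Let $\pi$ be irreducible with Casimir scalar $\zeta$, and let $Z\ne0$ be real and skew. Put $h=\|Z\|^2\zeta/n$ and $\alpha=|Z|^2/\|Z\|^2$.

1. For all integers $p\ge1$, $\overline{\rm tr}\,Y(Z)^{2p}\le(Cph)^p$.
2. If $\|Z\|^2(1+\zeta/n^2)\le c$, then $|\overline{\rm tr}\,\pi(e^Z)|\le C\exp(-c\alpha^2h)$.

*Proof.* For Hermitian $X$, put $\Gamma(X)=\sum_{a<b}[Y_{ab},X]^*[Y_{ab},X]$. Suppose that the mean of $\pi(g)X\pi(g)^{-1}$ over $SO(n)$ is a scalar. Then (T5) gives
$$\overline{\rm tr}(X-\overline{\rm tr}X)^{2p}\le(Cp\|\Gamma(X)\|/n)^p. \tag{5}$$

For $X=Y(Z)$ the mean is zero. Moreover $\Gamma(X)\preceq\|\operatorname{ad}Z\|^2\zeta\le4\|Z\|^2\zeta$, by the singular value decomposition of $\operatorname{ad}Z$. This proves part 1.

For part 2, conjugate $Z$ so that $Y(Z)=\sum_{i\le n/2}\theta_im_i$, with commuting $m_i=Y_{2i-1,2i}$. Coordinate reflections change the signs of the $m_i$ independently. Therefore
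$$|\overline{\rm tr}\,\pi(e^Z)|=\Big|\overline{\rm tr}\prod_i\cos(\theta_im_i)\Big|\le\overline{\rm tr}\,e^{-X/2},\qquad X=\sum_i\sin^2(\theta_im_i). \tag{6}$$
This $X$ commutes with a coordinate reflection, so its mean over $SO(n)$ is a scalar and (5) applies.

*Concentration of $X$.* Write $\sin^2(\theta_im_i)=\frac12-\frac14(R_i+R_i^{-1})$, where $R_i=e^{2\mathrm i\theta_im_i}$. Conjugation by $R_i$ rotates each pair $(Y_{2i-1,b},Y_{2i,b})$, for $b\notin\{2i-1,2i\}$, through the angle $2\theta_i$. It fixes the remaining generators. Each such pair contributes
$$4\sin^2\theta_i\,(Y_{2i-1,b}^2+Y_{2i,b}^2)$$
to $\sum_{a<b}[Y_{ab},R_i^{\pm1}]^*[Y_{ab},R_i^{\pm1}]$. Each generator is moved by at most two of the $R_i$. Hence $\Gamma(X)\preceq C\|Z\|^2\zeta$.

By (5), the fraction of eigenvalues of $X$ at distance at least $s$ from $\overline{\rm tr}X$ is at most $Ce^{-cs^2/h}$.

*The mean of $X$.* By symmetry, $\overline{\rm tr}\,m_i^2=\zeta/\binom n2$. We next bound the fourth moment.

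In the representation of $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$ with spins $s,s'$, the joint eigenvalues of $(m_1,m_2)$ are $(J+J',J-J')$. Under the normalized trace, $J$ and $J'$ are independent and uniform on $\{-s,\dots,s\}$ and $\{-s',\dots,s'\}$. If $\max(s,s')\ge1$, then
$$\mathbb E\,m_1^2m_2^2\ge\operatorname{Var}(J^2)+\operatorname{Var}(J'^2)\ge c\max(s,s')^4\ge c'\,\mathbb E\,m_1^4 .$$
Otherwise $m_1^4\le m_1^2$. In the full representation $\pi$, symmetry and positivity give
$$\binom{n-2}2\overline{\rm tr}(m_1^2m_2^2)\le\sum_{a<b}\overline{\rm tr}(m_1^2Y_{ab}^2)=\zeta\,\overline{\rm tr}\,m_1^2 .$$
Consequently $\overline{\rm tr}\,m_i^4\le C(1+\zeta/n^2)\,\overline{\rm tr}\,m_i^2$.

Using $\sin^2y\ge y^2-y^4/3$ and the hypothesis on $Z$, we obtain
$$\overline{\rm tr}X\ge\tfrac12\sum_i\theta_i^2\,\overline{\rm tr}\,m_i^2\ge\alpha h/2 .$$
Thus (6) is at most $e^{-\alpha h/8}+Ce^{-c\alpha^2h}$. Since $\alpha\le1$, part 2 follows. ∎

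*Proof of Theorem 3.4.* By Proposition 7.2, we may assume $t>t_0$. Then (1) gives $n^2/(2L^{18})\le\zeta\le e^{2\Lambda}$. With $\kappa$ as in Lemma 7.5, set
$$\eta^2=\frac{n^2}{\kappa^3\zeta}.$$
Then $e^{-\Lambda}\le\eta\le\Lambda^{-6}$ and $\kappa^2\eta^2\le2\Lambda^{-6}$. Take $\gamma$ and $j$ from that lemma.

Let $\rho=\|T\|=\|P\pi(W)P\|^2$. We may assume $\rho>0$. Let $v$ be a unit vector with $Tv=\rho v$, so that $Pv=v$. We bound the mean of
$$\psi(g)=\langle\pi(g)v,\widehat{\nu_j}\,\pi(g)v\rangle$$
from both sides.

*Lower bound.* Since $\mathbb E\pi(D^{(\gamma)})\succeq P$, we have $\widehat{\nu_0}\succeq0$. Jensen's inequality gives $\langle v,\widehat{\nu_0}v\rangle\ge\|PT^{k_0}v\|^2=\rho^{2k_0}$. By Lemma 7.4, $\widehat{\nu_j}\succeq0$, and hence $\psi\ge0$. The same lemma and Jensen's inequality give
$$\mathbb E\psi(G)\ge\langle T^{k_0}v,\widehat{\nu_j}T^{k_0}v\rangle\ge\rho^{2k_0(6^j+1)}. \tag{7}$$

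*Upper bound.* On the event (3), we can write $w=e^Z$ with $\|Z\|\le4\kappa\eta$ and $|Z|^2\ge\eta^2/2$. In the notation of Lemma 7.6,
$$h\le\frac{16n}\kappa,\qquad\alpha^2h\ge\frac n{64\kappa^5},\qquad\|Z\|^2\Big(1+\frac\zeta{n^2}\Big)\le\frac{32}{\Lambda^6}+\frac{16}\kappa .$$

Let $q$ be the least even integer above $C_3n/\kappa$, for a sufficiently large absolute constant $C_3$. Let $\mathcal T$ be the Taylor polynomial of cosine of degree $2q$. For all real $y$,
$$\cos y\le\mathcal T(y)\le\cos y+y^{2q}/(2q)! .$$
Define
$$\Psi(g)=\mathbb P[(3)\text{ fails}]+\mathbb E_w\Big[1_{(3)}\big\langle v,\mathcal T\big(Y(g^\top Zg)\big)v\big\rangle\Big].$$
Then $\Psi\ge\psi\ge0$, and $\Psi$ is a polynomial in $g$ of degree at most $4q\le t_0$.

By Schur's lemma, the Haar mean of the inner product is $\overline{\rm tr}\,\mathcal T(Y(Z))$. Corollary 7.3 and Lemmas 7.5 and 7.6 therefore give
$$\mathbb E\psi(G)\le2\Big(e^{-\lfloor n/\kappa^4\rfloor}+Ce^{-cn/\kappa^5}+\frac{(Cqn/\kappa)^q}{(2q)!}\Big)\le e^{-n/\kappa^6}. \tag{8}$$

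Finally, $k_0\le4\Lambda^{10}$ and $6^j\le\Lambda^3$. Comparing (7) and (8) proves the theorem. ∎

### 7.4 Proof of Theorem 3.1

Let $\mathcal S$ be the set of $n\times r$ matrices with orthonormal columns. We give it its invariant probability measure, which is the law of $QU$.

**Part 1.** Put $R=\lceil(n/\varepsilon)^6\rceil$ and $\Lambda=\log(n+R)$. If the constant $c$ in the statement is small enough, Theorem 3.4 applies to all degrees up to $R$.

*Conditioning.* Condition on the matrices $D_{2i}$. The factors $W_i=SD_{2i}S$, for $i\le m=\lfloor(k-1)/2\rfloor$, sit between independent sign matrices. By Lemma 3.3 and Hoeffding's inequality, at least $m/4$ of them are good, except with probability $e^{-m/8}\le\varepsilon/3$.

Fix such an outcome, and write $\mathbb E'$ for the conditional expectation. Up to a unitary factor,
$$\mathbb E'\pi(M_k)=P\pi(W_m)P\cdots P\pi(W_1)P .$$
This vanishes for $\pi=\det$. If the constant $C$ in the statement is large enough, Theorem 3.4 gives
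$$\|\mathbb E'\pi(M_k)\|\le e^{-5r\Lambda\min(t,n)}\qquad\text{for all degrees }1\le t\le R. \tag{9}$$

*Smoothing.* On $\mathcal S$ define the symmetric probability kernel
$$q(V,V')\propto\Big(1-\frac{\|V-V'\|_F^2}{4r}\Big)^R=\Big(\frac{r+\operatorname{tr}V^\top V'}{2r}\Big)^R .$$
By the volume bound on nets, a Frobenius ball of radius $\varepsilon/2$ in $\mathcal S$ has measure at least $(\varepsilon/(5\sqrt r))^{nr}$. So whenever $\|V-V'\|_F>\varepsilon$,
$$q(V,V')\le(5\sqrt r/\varepsilon)^{nr}e^{-3R\varepsilon^2/(16r)}\le\varepsilon/3 .$$
Draw $V'$ with density $q(M_kU,\cdot)$. It lies within $\varepsilon$ of $M_kU$ except with probability $\varepsilon/3$.

*The smoothed law.* Decompose the polynomials of degree at most $R$ on $\mathcal S$ into isotypic spaces $\mathcal E_\pi$, of dimensions $e_\pi$. Then
$$e_\pi\le(\dim\pi)^2,\qquad\sum_\pi e_\pi\le(R+1)^{nr}.$$
Because $O(n)$ acts transitively, every $f\in\mathcal E_\pi$ satisfies $\|f\|_\infty\le\sqrt{e_\pi}\|f\|_2$. By duality, the $\mathcal E_\pi$-component of the probability density $q(\cdot,V')$ has $L^2$ norm at most $\sqrt{e_\pi}$.

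These two bounds and (9) give, for every $V'$,
$$|\mathbb E'q(M_kU,V')-1|\le\sum_{\pi\ne1}e_\pi\|\mathbb E'\pi(M_k)\|\le\sum_{t=1}^n2n^{2t}e^{-5\Lambda t}+(R+1)^{nr}e^{-5r\Lambda n}\le\frac\varepsilon3 .$$
So $V'$ can be coupled to equal $QU$ except with probability $\varepsilon/3$. Adding the three failure probabilities proves part 1.

**Part 2.** Given the earlier columns, column $i$ of $QU$ is uniform on a great sphere of dimension $n-i$. The points of this sphere within $\varepsilon$ of a given unit vector lie in a cap whose acute angular radius has sine at most $\varepsilon$. Such a cap has measure at most $\varepsilon^{n-i}/2$.

Thus $QU$ lies within operator distance $\varepsilon$ of a given point of $\mathcal S$ with probability at most $\frac12\varepsilon^{r(2n-r-1)/2}$. The matrix $M_kU$ takes at most $2^{nk}$ values. The assumed coupling therefore forces
$$2^{nk}\varepsilon^{r(2n-r-1)/2}\ge1,$$
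and so $k\ge\frac r3\log_2(1/\varepsilon)$. ∎

## 8 Proofs of results in §4

### 8.1 Proof of Corollary 4.1

Normalize the data. Apply Theorem 3.1 to a basis of their span, with $\varepsilon=\delta/(2Nn^{3/2})$. For a unit vector $x$, we have $\mathbb P[|(Qx)_i|\le\varepsilon]\le\varepsilon\sqrt n$. Hence all the signs agree except with probability at most $\varepsilon+Nn^{3/2}\varepsilon\le\delta$. Rescaling the rows of $Q$ does not change these signs. ∎

### 8.2 Proof of Corollary 4.2

**Part 1.** We first quantify the advantage of $G_{\rm ort}$ over an iid matrix. Both MSEs are unchanged by $y\mapsto-y$, so assume $\theta\le\pi/2$.

Let $\mathcal A_i$ be the event that row $i$ of $G_{\rm ort}$ separates $x$ and $y$. Let $\varphi$ be the angle between the first row and the plane of $x,y$, so that $\mathbb E\cos^2\varphi=2/n$. In proving their Theorem 4.3, Choromanski et al. (2017) derive an integral formula which simplifies to
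$$\mathbb P[\mathcal A_1\cap\mathcal A_2]=\frac2{\pi^2}\,\mathbb E\int_0^\theta\arctan(\sin\varphi\,\tan s)\,ds .$$
By concavity of $z\mapsto\arctan(z\tan s)$, the integrand is at most $s-(1-\sin\varphi)\sin s\cos s$. Since $\mathbb E(1-\sin\varphi)\ge\frac12\mathbb E\cos^2\varphi=1/n$,
$$\mathbb P[\mathcal A_1\cap\mathcal A_2]\le\frac{\theta^2}{\pi^2}-\frac{\sin^2\theta}{\pi^2n}.$$
So $G_{\rm ort}$ improves on the iid MSE by at least
$$\frac{4(m-1)}m\cdot\frac{\sin^2\theta}{\pi^2n}\ge\frac2{\pi^2}\,n^{-21}.$$
By Corollary 4.1 with $N=2$ and $\delta=n^{-22}$, replacing $G_{\rm ort}$ by $M_k$ changes the MSE by at most $4n^{-22}$.

**Part 2.** Some unit vector $u$ is the first row of $M_k$ with probability at least $2^{-nk}$. Take a unit vector $z\perp u$, and let
$$x,y=z\cos(\theta/2)\pm u\sin(\theta/2).$$
With probability at least $2^{-nk}$, the estimate is at most $1-2/m$. As $\theta\to0$, the kernel tends to 1, so the MSE of $M_k$ stays bounded away from zero. The iid MSE is $4\theta(\pi-\theta)/(m\pi^2)$, which tends to zero. ∎
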